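# Particle Transport Along the KL Gradient Flow Is Optimal up to a Universal Constant for Every Log-Concave Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic particle methods for generative learning follow a Wasserstein gradient flow from a reference distribution to a target. Each infinitesimal step is an optimal transport, but the composition of the steps generally is not. We bound the loss for the continuous-time flow of the Kullback–Leibler (KL) divergence with exact density ratios. For every log-concave target density, and every reference distribution with finite second moment and finite KL divergence, the particles converge in mean square and their transport cost is at most a universal constant times the optimal cost. The constant does not depend on the dimension or on either distribution. No smoothness or strong convexity is required, so uniform distributions on convex bodies are included. If the potential of the target has Hessian at least $-K$ and the target has log-Sobolev constant $C_{\rm LS}$, the root-mean-square displacement is at most $C(1+\sqrt{KC_{\rm LS}})$ times the Wasserstein distance. The proof rests on an approximate convexity inequality for the KL divergence that holds along arbitrary couplings.

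## 1 Introduction

Many generative models produce a sample by drawing a point from a simple distribution and moving it along an ordinary differential equation. Such a model delivers a distribution, and it also delivers a pairing between inputs and outputs. Optimal transport is the natural benchmark for this pairing, because it moves the points as little as possible.

Euler particle transport (EPT), introduced by Gao et al. (2020), was designed with this benchmark in mind. It starts from the Monge–Ampère equation and arrives at particles whose velocity is determined by the ratio between their current density and the target density. Its authors observe that the motion is optimal over infinitesimal times. In their Remark 3.2 they leave open how well the complete map approximates optimal transport. Exact optimality is now known to fail for the KL energy, even for Gaussian targets (Tanana, 2021; Lavenant & Santambrogio, 2022). Nevertheless, experiments with a Gaussian target find costs very close to the minimum (Khrulkov et al., 2023).

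We answer the question, in terms of cost, for the KL energy in continuous time. For every log-concave target $\nu$, and every reference $\mu$ with finite second moment and finite KL divergence, the particles $X_t$ satisfy
$$
\mathbb E|X_\infty-X_0|^2\le C^2\,\mathcal W_2^2(\mu,\nu)
$$
with a universal constant $C$. Log-concavity is exactly the condition under which the KL energy is geodesically convex. We also treat multimodal targets that satisfy a log-Sobolev inequality and whose potential has a Hessian bounded below.

At this generality the velocity need not be Lipschitz, and the curve of distributions can be arbitrarily longer than the distance between its endpoints. We therefore estimate neither the Jacobian of the flow nor its length. We show instead that the particles never move much farther from any fixed random point with law $\nu$.

## 2 Particle transport and its cost

Let $\mu$ and $\nu$ be distributions on $\mathbb R^m$ with densities $q$ and $p$ and finite second moments. For a random vector $F$, write $\|F\|=(\mathbb E|F|^2)^{1/2}$. The quadratic Wasserstein distance is
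$$
\mathcal W_2(\mu,\nu)=\inf\{\|X-Z\|:\ X\sim\mu,\ Z\sim\nu\}.
$$
The infimum is attained by taking $Z$ to be the image of $X$ under the Brenier map (Brenier, 1991).

**The particle equation.** With the energy $\mathrm{KL}(\cdot\,\|\nu)$, the McKean–Vlasov equation underlying EPT is
$$
\frac{d}{dt}X_t=v_t(X_t),\qquad v_t=-\nabla\log r_t,\qquad r_t=\frac{q_t}{p},\qquad X_0\sim\mu. \tag{2.1}
$$
Here $q_t$ is the density of the law $\mu_t$ of $X_t$. The curve $(\mu_t)$ solves the Fokker–Planck equation with equilibrium $\nu$ (Jordan et al., 1998).

**The convex model.** The gradient flow of a convex function on a Hilbert space never increases the distance to a fixed minimizer (see Bruck, 1975). It therefore stays within twice the initial distance to the set of minimizers.

Formally, (2.1) is the gradient flow in $L^2$ of $X\mapsto\mathrm{KL}(\mathrm{law}(X)\|\nu)$. The minimizers are the random vectors $Z\sim\n u$ with law $\nu$, and
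$$
\frac d{dt}\|Z-X_t\|^2=-2\,\mathbb E[v_t(X_t)\cdot(Z-X_t)]. \tag{2.2}
$$
For log-concave $\nu$, the right side is nonpositive when $(X_t,Z)$ is an optimal coupling. However, the flow does not preserve optimality of the coupling, and the functional is not convex on $L^2$.

**A substitute for convexity.** We bound the right side of (2.2) for an arbitrary coupling. Observe $X_t$ and $Z-X_t$ in Gaussian noise, and estimate $Z-X_t$ from the observations. The failure of convexity is controlled by how much this estimate improves as the noise variance passes through values comparable to $t$. Different time scales use different noise levels, so these improvements nearly telescope.

**Cost analysis.** For log-concave $\nu$ this gives
$$
\sup_{t\ge0}\|Z-X_t\|^2\le 2\|Z-X_0\|^2+C\,\mathcal W_2^2(\mu,\nu).
$$
Choosing $Z$ to be optimally coupled with $X_0$ yields the cost bound. Section 3 states the results and Section 4 states the three estimates behind them. All proofs are in the appendix.

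## 3 Gradient flows and near-optimal transport

Let $\mathcal P_2(\mathbb R^m)$ be the set of distributions with finite second moment. For matrices, $|\cdot|$ is the Frobenius norm. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We work under the following assumption, with $K\ge0$.

**Assumption $(A_K)$.** The target $\nu\in\mathcal P_2(\mathbb R^m)$ has density $p=e^{-V}$, where $V:\mathbb R^m\to(-\infty,\infty]$ is lower semicontinuous and $V+K|x|^2/2$ is convex. The reference satisfies $\mu\in\mathcal P_2(\mathbb R^m)$ and $\mathrm{KL}(\mu\|\nu)<\infty$.

Every log-concave density is allowed when $K=0$. Let $O$ be the interior of $\{V<\infty\}$, and let $(\mu_t)$ be the Wasserstein gradient flow of $\mathrm{KL}(\cdot\,\|\nu)$ started at $\mu$.

**Proposition 3.1** (Ambrosio et al., 2008, Sections 2.4, 10.4 and 11.2; Ambrosio et al., 2009). *Under $(A_K)$ the following hold.*

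*(i) For $t>0$, the ratio $r_t=d\mu_t/d\nu$ belongs to $W^{1,1}_{\rm loc}(O)$. The curve $(\mu_t)$ solves the continuity equation with velocity $v_t=-\nabla r_t/r_t$.*

*(ii) The Fisher information $I(t)=\int|v_t|^2d\mu_t$ is finite for $t>0$, and $e^{-2Kt}I(t)$ is nonincreasing. For $0\le t\le t'$,*
$$\mathrm{KL}(\mu_t\|\nu)-\mathrm{KL}(\mu_{t'}\|\nu)=\int_t^{t'}I.$$

*(iii) The function $\mathcal W_2^2(\mu_t,\nu)$ is locally absolutely continuous, and almost everywhere*
$$\tfrac12\tfrac d{dt}\mathcal W_2^2(\mu_t,\nu)\le\tfrac K2\mathcal W_2^2(\mu_t,\nu)-\mathrm{KL}(\mu_t\|\nu).$$

*(iv) If $K=0$, the flow is given by a Markov semigroup that preserves $\nu$ and does not increase $\mathcal W_2$ distances.*

Set $A_T=\int_0^T tI(t)\,dt$. Parts (ii) and (iii) give
$$
A_T+T\,\mathrm{KL}(\mu_T\|\nu)=\int_0^T\mathrm{KL}(\mu_t\|\nu)\,dt\le\tfrac12e^{KT}\mathcal W_2^2(\mu,\nu). \tag{3.1}
$$

**Definition.** A *particle process* is a process $(X_t)_{t\ge0}$ with locally absolutely continuous paths such that $X_t\sim\mu_t$ for every $t$, and almost surely $\dot X_t=v_t(X_t)$ for almost every $t$.

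A particle process exists by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). Since $\int_0^\infty I<\infty$, it is also locally absolutely continuous as a curve in $L^2$. Our results apply to every particle process. When the ODE has unique solutions, as it does for smooth positive $p$ and $q$, we have $X_t=\mathcal T_t(X_0)$ for a deterministic map $\mathcal T_t$.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Under $(A_0)$, every particle process converges in $L^2$ to a random vector $X_\infty\sim\nu$, and*
$$
\|X_{t'}-X_t\|\le C\,\mathcal W_2(\mu_t,\nu)\qquad\text{for all }0\le t<t'\le\infty.
$$
*In particular,*
$$
\mathcal W_2(\mu,\nu)\le\|X_\infty-X_0\|\le C\,\mathcal W_2(\mu,\nu).
$$

**Remark 3.1.** Taking $t'=\infty$ shows that $\|X_t-X_\infty\|$ and $\mathcal W_2(\mu_t,\nu)$ agree up to a universal factor at all times. Every Wasserstein convergence rate for the distributions is therefore also a rate for the particles. The counterexamples cited in Section 1 show that $C=1$ is impossible.

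We say that $\nu$ has log-Sobolev constant $C_{\rm LS}$ if
$$\mathrm{KL}(r\nu\|\nu)\le\frac{C_{\rm LS}}2\int\frac{|\nabla r|^2}{r}\,d\nu$$
for all probability densities $r\in W^{1,1}_{\rm loc}(O)$ with respect to $\nu$.

**Theorem 3.2.** *Assume $(A_K)$, and suppose that $\nu$ has a finite log-Sobolev constant $C_{\rm LS}$. Then the conclusions of Theorem 3.1 hold with $C(1+\sqrt{KC_{\rm LS}})$ in place of $C$.*

Both theorems follow from an approximate version of the Hilbert space monotonicity described in Section 2.

**Proposition 3.2.** *Assume $(A_K)$. Let $Z\sim\nu$ be defined on the same probability space as a particle process, with arbitrary dependence between them. If $0<\delta\le1$ and $KT\le c\delta$, then*
$$
\sup_{t\le T}\|Z-X_t\|^2\le(1+\delta)\|Z-X_0\|^2+C\delta^{-2}A_T.
$$

The direct bound $\|X_\infty-X_0\|\le\int_0^\infty\sqrt{I(t)}\,dt$ cannot give Theorem 3.1, even in dimension one.

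**Proposition 3.3.** *Let $\nu$ be uniform on $[0,\pi]$. For every $n\ge1$ there is a reference $\mu\ne\nu$ with $1/2\le r_0\le3/2$ such that*
$$\int_0^\infty\sqrt{I(t)}\,dt\ge\frac{\sqrt n}{7}\,\mathcal W_2(\mu,\nu).$$

## 4 Multiscale denoising estimates

Write $\operatorname{mmse}(F\mid Y)=\|F-\mathbb E[F\mid Y]\|^2$. Below, $\xi$ and $\xi'$ are independent standard Gaussian vectors, independent of all other variables.

### 4.1 Denoising the velocity

Define
$$e_t(\sigma)=\operatorname{mmse}\big(v_t(X_t)\mid X_t+\sqrt\sigma\,\xi\big).$$
On average over time, the velocity can be recovered from a noisy position when the noise variance is small compared with $t$.

**Lemma 4.1.** *Assume $(A_K)$ and $KT\le1$. For every $a>0$,*
$$
\int_0^T t\,e_t(at)\,dt\le\min\{1,17\sqrt a\}\,A_T.
$$

### 4.2 Approximate convexity along arbitrary couplings

For square-integrable $X$ and $Z$, put $\Delta=Z-X$ and define
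$$
M(s,u)=\operatorname{mmse}\big(\Delta\mid\sqrt s\,X+\xi,\ \sqrt u\,\Delta+\xi'\big),\qquad M(s)=M(s,s). \tag{4.1}
$$
The function $M$ is nonincreasing in each argument and is bounded by $\|\Delta\|^2$.

**Lemma 4.2.** *Let $\nu$ be as in $(A_K)$. Let $X$ have law $r\nu\in\mathcal P_2(\mathbb R^m)$ with $r\in W^{1,1}_{\rm loc}(O)$. Put $v=-\nabla r/r$, assume $I=\|v(X)\|^2<\infty$, and set $e(\sigma)=\operatorname{mmse}(v(X)\mid X+\sqrt\sigma\xi)$. Let $Z\sim\nu$ be coupled arbitrarily with $X$. For $\tau>0$ with $K\tau\le1/4$, define*
$$D_j=M(4^{-j-1}/\tau)-M(2^{j+1}/\tau),\qquad j\ge0.$$
*Then*
$$
-\mathbb E[v(X)\cdot\Delta]\le K\|\Delta\|^2+\tau I+\frac1\tau\sum_{j\ge0}(2j+11)2^{-j/2}D_j+\sum_{j\ge1}\sqrt{e(2^{1-j}\tau)\,D_j}. \tag{4.2}
$$

Only differences of $M$ appear in (4.2). This matters because $\tau$ will be proportional to $t$. An error such as $\|\Delta\|^2/\tau$ would give a logarithmically divergent time integral.

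### 4.3 Total error across scales

Fix $Z\sim\nu$, put $\Delta_t=Z-X_t$, and let $M_t$ be the function (4.1) for the pair $(X_t,Z)$.

**Lemma 4.3.** *Assume $(A_K)$ and $KT\le1$, and put $R=\sup_{t\le T}\|\Delta_t\|$. For every integer $j$,*
$$
\int_0^T\big[M_t(2^j/t)-M_t(2^{j+1}/t)\big]\frac{dt}t\le2R^2+C(1+|j|)^2A_T.
$$

The coefficient of $R^2$ does not depend on $j$. This allows us to absorb the first sum in (4.2) by taking $\tau$ to be a large multiple of $t$.

## 5 Related work

Otto & Villani (2000) bounded the length of the Fokker–Planck flow under a log-Sobolev inequality. Their argument gives $\|X_\infty-X_0\|^2\le2C_{\rm LS}\mathrm{KL}(\mu\|\nu)$, which can be arbitrarily larger than $\mathcal W_2^2(\mu,\nu)$. We use it for the large-time part of Theorem 3.2.

Kim & Milman (2012) used the inverse flow map to construct contractions and asked how it relates to the Brenier map. Tanana (2021) and Lavenant & Santambrogio (2022) showed that the two maps differ. For a standard Gaussian $\nu$, equation (2.1) is the probability flow ODE of a variance-preserving diffusion model (Song et al., 2021). In that setting, Khrulkov et al. (2023) conjectured approximate optimality on numerical grounds, and Chewi et al. (2026) proved near-Lipschitz stability estimates for the map. I know of no published bound on the ratio of the flow's cost to the optimal cost that is uniform over log-concave targets and initial laws.

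Dumont et al. (2026) constrain the dynamics to gradients of convex functions and prove convergence to the Brenier map for strongly log-concave targets. Our results concern the unconstrained equation (2.1).

The proofs draw on several existing ideas:

- Conditioning on Gaussian observations is stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022).
- For the Gaussian measure, Eldan et al. (2020) used the relation between the log-Sobolev deficit and the error in estimating the score.
- The first step in the proof of Lemma 4.1 is an instance of the shifted composition rule of Altschuler & Chewi (2023).
- The auxiliary chain in the proof of Lemma 4.2 reproduces prescribed marginals, in the spirit of Gyöngy (1986).

## 6 Conclusion and future work

For log-concave targets, the infinitesimal optimality of the KL particle flow extends to global optimality of the cost, up to a universal factor. The same factor relates the convergence of the particles to the convergence of their law.

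The results concern continuous time and exact density ratios. They give no guarantee for a fixed Euler step or an estimated velocity. We have not optimized $C$, and we do not know whether the dependence on $KC_{\rm LS}$ is sharp. The corresponding question for other $f$-divergences, including $\chi^2$, remains open.

## References

- J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- L. Ambrosio, G. Savaré and L. Zambotti. Existence and stability for Fokker–Planck equations with log-concave reference measure. *Probab. Theory Related Fields* 145, 2009.
- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
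- R. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.* 18, 1975.
- S. Chewi, K. Eichinger and A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.
- T. Dumont, T. Lacombe and F.-X. Vialard. Learning Monge maps with constrained drifting models. arXiv:2603.25182, 2026.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- R. Eldan, J. Lehec and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.
- Y. Gao, J. Huang, Y. Jiao, J. Liu, X. Lu and Z. Yang. Generative learning with Euler particle transport. arXiv:2012.06094, 2020.
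- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.
- I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71, 1986.
- R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
- V. Khrulkov, G. Ryzhakov, A. Chertkov and I. Oseledets. Understanding DDPM latent codes through optimal transport. *ICLR*, 2023.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
- H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.* 133, 2022.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
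- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.* 23, 2021.

## A Appendix: Proofs

We first deduce the results of Section 3 from the three lemmas, and then prove the lemmas.

### A.1 Proofs for Section 3

**Proof of Proposition 3.2.** The number $R=\sup_{t\le T}\|\Delta_t\|$ is finite. Let $L\ge1$ be an integer, and suppose that $KT\le2^{-L-2}$. Apply Lemma 4.2 to $(X_t,Z)$ with $\tau=2^Lt$.

The resulting $D_j(t)$ is the sum of the $3j+3$ differences $M_t(2^k/t)-M_t(2^{k+1}/t)$ with $-2j-2-L\le k\le j-L$. Lemma 4.3 gives
$$
\int_0^TD_j(t)\frac{dt}t\le C(j+1)\big[R^2+(L+j)^2A_T\big]. \tag{A.1}
$$
The time integral of the first sum in (4.2), including its factor $1/\tau$, is therefore at most $C2^{-L}(R^2+L^2A_T)$.

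For the second sum, use Cauchy–Schwarz, Lemma 4.1 and (A.1):
$$
\begin{aligned}
\sum_{j\ge1}\int_0^T\sqrt{e_t(2^{L+1-j}t)D_j(t)}\,dt
&\le C\sum_{j\ge1}2^{(L-j)/4}\sqrt{(j+1)A_T}\,\big[R+(L+j)\sqrt{A_T}\big]\\
&\le C\big(2^{-L}R^2+4^LA_T\big).
\end{aligned}
$$
The remaining two terms of (4.2) contribute at most $KTR^2+2^LA_T$.

All terms on the right of (4.2) are nonnegative. Integrating (2.2) and taking the supremum over $t\le T$ thus gives
$$
R^2\le\|\Delta_0\|^2+C_12^{-L}R^2+C_14^LA_T
$$
with a universal $C_1\ge1$. Choose the smallest $L$ with $C_12^{-L}\le\delta/2$. Then $2^L\le4C_1/\delta$, so the condition on $KT$ follows from $KT\le\delta/(16C_1)$. Since $(1-\delta/2)^{-1}\le1+\delta$, the claim follows. $\square$

**Proof of Theorem 3.1.** Choose $Z$ with $\|Z-X_0\|=\mathcal W_2(\mu,\nu)$. Proposition 3.2 with $K=0$ and $\delta=1$, together with (3.1), gives $\|X_T-X_0\|\le C\mathcal W_2(\mu,\nu)$ for every finite $T$. Restarting the process at time $t$ proves the stated bound for finite $t'$.

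It remains to show that $\mathcal W_2(\mu_t,\nu)\to0$, since then $(X_t)$ is Cauchy in $L^2$ and its limit has law $\nu$. Suppose first that $\mu\le b\nu$ for some finite $b$. Then $\mu_t\le b\nu$ by Proposition 3.1(iv). Also $\mu_t\to\nu$ in total variation, by (3.1) and Pinsker's inequality. These two facts imply convergence in $\mathcal W_2$.

A general $\mu$ is the $\mathcal W_2$ limit of the normalized measures $\min(r_0,b)\nu$ as $b\to\infty$. The contraction property in Proposition 3.1(iv) completes the proof. $\square$

**Proof of Theorem 3.2.** We may assume that $K>0$ and, by restarting, that $t=0$. Put $T=c/K$. Proposition 3.2 and (3.1) give
$$
\sup_{t'\le T}\|X_{t'}-X_0\|\le C\mathcal W_2(\mu,\nu),\qquad \mathrm{KL}(\mu_T\|\nu)\le CK\mathcal W_2^2(\mu,\nu).
$$
The log-Sobolev inequality and Proposition 3.1(ii) imply, almost everywhere,
$$-\frac d{dt}\sqrt{\mathrm{KL}(\mu_t\|\nu)}\ge\sqrt{\frac{I(t)}{2C_{\rm LS}}}.$$
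Hence
$$
\int_T^\infty\|\dot X_t\|\,dt\le\sqrt{2C_{\rm LS}\mathrm{KL}(\mu_T\|\nu)}\le C\sqrt{KC_{\rm LS}}\,\mathcal W_2(\mu,\nu).
$$
This proves the bound and convergence in $L^2$. The limit has law $\nu$ because the KL divergence decays exponentially. $\square$

**Proof of Proposition 3.3.** The flow is the Neumann heat equation. With $\varepsilon=2^{-n-2}$, take the solution
$$
r_t(x)=1+\varepsilon\sum_{k=1}^n2^ke^{-4^kt}\cos(2^kx)\in[1/2,3/2].
$$
The Benamou–Brenier bound along the linear interpolation of the densities gives
$$\mathcal W_2^2(\mu,\nu)\le2\int\Big(\varepsilon\sum_{k=1}^n\sin(2^kx)\Big)^2d\nu=n\varepsilon^2.$$
On the other hand, $I(t)\ge\frac{\varepsilon^2}3\sum_k16^ke^{-2\cdot4^kt}$. The integral of $\sqrt I$ over each interval $[4^{-k-1},4^{-k}]$, $1\le k\le n$, is therefore at least $\sqrt3\,\varepsilon/(4e)>\varepsilon/7$. $\square$

### A.2 Proofs for Section 4

We use three standard facts.

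**(F1) Log-Sobolev inequality** (Bakry & Émery, 1985; for the nonsmooth form, Ambrosio et al., 2008, Sections 2.4 and 10.4). Let $\beta$ be a probability measure with density $e^{-\Phi}$, where $\Phi-\lambda|x|^2/2$ is convex, $\lambda>0$, and $\Phi$ may be infinite. Let $\alpha=h\beta$ be a probability measure, with $h\in W^{1,1}_{\rm loc}$ on the interior of the support of $\beta$. Then
$$\lambda\,\mathrm{KL}(\alpha\|\beta)\le\tfrac12\int|\nabla\log h|^2d\alpha.$$
In particular, $\operatorname{Cov}(\beta)\preceq\lambda^{-1}\mathrm{Id}$.

**(F2) The I-MMSE formula** (Guo et al., 2005). For square-integrable $U$, the mutual information between $U$ and $\sqrt s\,U+\xi$ equals
$$\tfrac12\int_0^s\operatorname{mmse}(U\mid\sqrt{s'}\,U+\xi)\,ds'.$$

**(F3) Filtering.** Let $G_s=sU+B_s$, where $B$ is a Brownian motion independent of $(U,F)$ and $F\in L^2$. The conditional law of $(U,F)$ given the observations up to time $s$ depends only on $G_s$. Hence $\mathbb E[F\mid G_s]$ is a martingale. If $(U,F)$ takes finitely many values, Itô's formula gives
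$$-\partial_s\operatorname{mmse}(F\mid G_s)=\mathbb E|\operatorname{Cov}(F,U\mid G_s)|^2.$$

**Proof of Lemma 4.1.** Fix $t>0$ and $\sigma>0$ with $\kappa=K\sigma\le1/4$. Write $\alpha=\mu_t$, $v=v_t$, $I=I(t)$ and
$$g=I-e^{-4K\sigma}I(t+2\sigma).$$
By Proposition 3.1(ii), we have $0\le g\le I$, and the Fisher information is at least $I-g$ throughout $[t,t+2\sigma]$. Let $\gamma_\rho=N(0,\rho\,\mathrm{Id})$ and define
$$
H(\rho)=\mathrm{KL}(\alpha\|\nu)-\mathrm{KL}(\alpha*\gamma_\rho\|\nu*\gamma_\rho).
$$

*Step 1: a lower bound on $H$.* Compare the laws of $(X_{t+\rho},X_t+\sqrt\rho\xi)$ and $(Z,Z+\sqrt\rho\xi)$, where $Z\sim\nu$. Data processing, the chain rule and convexity of KL give
$$
\mathrm{KL}(\alpha*\gamma_\rho\|\nu*\gamma_\rho)\le\mathrm{KL}(\mu_{t+\rho}\|\nu)+\frac{\|X_{t+\rho}-X_t\|^2}{2\rho}.
$$
Since $\|X_{t+\rho}-X_t\|^2\le\rho\int_t^{t+\rho}I(t')\,dt'$, we obtain
$$
H(\rho)\ge\frac12\int_t^{t+\rho}I(t')\,dt'\ge\frac\rho2(I-g),\qquad\rho\le2\sigma. \tag{A.2}
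$$

*Step 2: comparison of two velocities.* Let $\alpha^y$ and $\nu^y$ be obtained by multiplying $\alpha$ and $\nu$ by $e^{-|x-y|^2/(2\sigma)}$ and normalizing. Put $Y=X_t+\sqrt\sigma\xi$. The chain rule gives $H(\sigma)=\mathbb E\,\mathrm{KL}(\alpha^Y\|\nu^Y)$. Define
$$
\bar v(y)=\int v\,d\alpha^y,\qquad
w(y)=\frac1\sigma\int x\,d(\nu^y-\alpha^y)(x)=-\nabla\log\frac{d(\alpha*\gamma_\sigma)}{d(\nu*\gamma_\sigma)}(y).
$$
For $z\in\mathbb R^m$, the measure $\nu^{y+z}$ is the tilt of $\nu^y$ by $e^{z\cdot x/\sigma}$. Jensen's inequality for its normalizing constant gives
$$\mathrm{KL}(\alpha^y\|\nu^{y+z})\ge\mathrm{KL}(\alpha^y\|\nu^y)+z\cdot w(y).$$
Applying (F1) to $\nu^{y+z}$ with $\lambda=(1-\kappa)/\sigma$, we get
$$
(1-\kappa)\big[\mathrm{KL}(\alpha^y\|\nu^y)+z\cdot w(y)\big]\le\frac\sigma2\int|v+z/\sigma|^2d\alpha^y.
$$
Choose $z=\sigma[(1-\kappa)w(y)-\bar v(y)]$ and average over $Y$:
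$$
(1-\kappa)H(\sigma)+\frac\sigma2\|(1-\kappa)w(Y)-\bar v(Y)\|^2\le\frac\sigma2I. \tag{A.3}
$$
Put $h=g+3\kappa I$. Then (A.2) and (A.3) imply
$$
\|(1-\kappa)w(Y)-\bar v(Y)\|^2\le g+\kappa I\le h. \tag{A.4}
$$

*Step 3: a lower bound on $w$.* The potential of $\nu*\gamma_\sigma$ has Hessian
$$\sigma^{-1}\mathrm{Id}-\sigma^{-2}\operatorname{Cov}(\nu^y)\succeq-(2\kappa/\sigma)\,\mathrm{Id}.$$
Apply the chain rule and (F1) as in Step 2, now to $\alpha*\gamma_\sigma$ and $\nu*\gamma_\sigma$ and with $z=0$. This gives
$$
(1-2\kappa)\big[H(2\sigma)-H(\sigma)\big]\le\frac\sigma2\|w(Y)\|^2.
$$
By (A.2) and (A.3), it follows that $\|w(Y)\|^2\ge I-2g-4\kappa I$. Hence $\|(1-\kappa)w(Y)\|^2\ge I-2h$.

Combining this with (A.4) and $\|\bar v(Y)\|^2\le I$, we find
$$e_t(\sigma)=I-\|\bar v(Y)\|^2\le3h+2\sqrt{Ih}.$$
Since also $e_t(\sigma)\le I$, we conclude that $e_t(\sigma)\le5\sqrt{Ih}$.

*Step 4: integration in time.* The bound by $A_T$ follows from $e_t\le I(t)$, so we may assume $a\le1/4$. Take $\sigma=at$ with $t\le T$. Then $\kappa\le a$, and
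$$h\le(1+3a)I(t)-e^{-4a}I((1+2a)t).$$
A change of variables gives
$$
\int_0^Tth\,dt\le\Big(1+3a-\frac{e^{-4a}}{(1+2a)^2}\Big)A_T\le11aA_T.
$$
By Cauchy–Schwarz, $\int_0^Tte_t(at)\,dt\le5\sqrt{11a}\,A_T\le17\sqrt a\,A_T$. $\square$

**Proof of Lemma 4.2.** Fix $n\ge1$. Until the last step, replace $D_n$ by $\|\Delta\|^2$. The sequence $D_0,\dots,D_n$ remains nondecreasing. Set
$$u_j=4^{-j}/\tau\quad(0\le j\le n),\qquad u_{n+1}=0,\qquad \omega_j=u_j-u_{j+1}.$$

*Step 1: noise levels.* Let $M^X(s,u)$ be the error in estimating $X$ from the observations in (4.1). Consider the mutual information between $(X,\Delta)$ and these observations. Apply (F2) to each observation conditionally on the other. Computing the mixed difference of the mutual information in the two possible orders gives
$$
\int_s^{2s}\big[M^X(s',u_{j+1})-M^X(s',u_j)\big]ds'=\int_{u_{j+1}}^{u_j}\big[M(s,u)-M(2s,u)\big]du.
$$
For $s=2^j/\tau$, monotonicity of $M$ bounds the right side by $u_jD_j$. We can therefore choose $s_j\in[2^j/\tau,2^{j+1}/\tau)$ such that
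$$
s_j^2\big[M^X(s_j,u_{j+1})-M^X(s_j,u_j)\big]\le4\cdot2^{-j}D_j/\tau^2. \tag{A.5}
$$
Put $\sigma_j=1/s_j$ and $\sigma_{n+1}=0$. These numbers are strictly decreasing, and $\sigma_j\le2^{-j}\tau$.

Take independent Brownian motions $B$ and $B'$, independent of $(X,Z)$, and set
$$Y_j=X+B_{\sigma_j},\qquad\theta_j=u_j\Delta+B'_{u_j}.$$
Call the resulting law $P$. Define the following functions of $(Y_j,\theta_{j+1},\theta_j)$:
$$
\begin{gathered}
c_j^-=\mathbb E_P[\Delta\mid Y_j,\theta_{j+1}],\qquad c_j^+=\mathbb E_P[\Delta\mid Y_j,\theta_j],\qquad\chi_j=c_j^+-c_j^-,\\
\psi_j=s_j\big(\mathbb E_P[X\mid Y_j,\theta_j]-\mathbb E_P[X\mid Y_j,\theta_{j+1}]\big).
\end{gathered}
$$
By (F3), both $\chi_j$ and $\psi_j$ have conditional mean zero given $(Y_j,\theta_{j+1})$. For $j\ge1$, (F3) also gives
$$
\mathbb E_P[c_j^+\mid Y_{j-1},\theta_j]=c_{j-1}^-. \tag{A.6}
$$
Orthogonality of conditional expectations, monotonicity of $M$ and (A.5) yield
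$$
\begin{aligned}
\|\chi_j\|^2&=M(s_j,u_{j+1})-M(s_j,u_j)\le D_j,\\
\|c_j^+-c_{j-1}^-\|^2&=M(s_{j-1},u_j)-M(s_j,u_j)\le D_j\qquad(j\ge1),\\
\|\psi_j\|^2&\le4\cdot2^{-j}D_j/\tau^2.
\end{aligned}\tag{A.7}
$$

*Step 2: an auxiliary law.* Define a law $Q$ by generating variables in the order
$$X,\ Y_n,\ \theta_n,\ Y_{n-1},\ \theta_{n-1},\ \dots,\ Y_0,\ \theta_0.$$
Start with $Y_{n+1}=X\sim r\nu$ and $\theta_{n+1}=0$. At stage $j$, put $Y_j=Y_{j+1}+a_j$, where $a_j$ is an independent centered Gaussian vector with covariance $(\sigma_j-\sigma_{j+1})\mathrm{Id}$. Then draw $\theta_j$ from its $P$-conditional law given $(Y_j,\theta_{j+1})$. Write $b_j=\theta_j-\theta_{j+1}$.

By downward induction on $j$, each of the triples $(Y_j,\theta_{j+1},\theta_j)$ and $(Y_j,Y_{j-1},\theta_j)$ has the same law under $Q$ as under $P$. Hence (A.6) and (A.7) hold under $Q$. Moreover, $(\chi_j,\psi_j)$ has conditional mean zero given everything generated before $\theta_j$. In Steps 3 and 4, expectations and norms of these variables are taken under $Q$.

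Let $P_0$ be the law under which $X\sim\nu$, the $a_j$ are as above, $b_j\sim N(0,\omega_j\mathrm{Id})$, and all these variables are independent. Put
$$\Omega=Y_0+\tau\theta_0.$$
Under $P$ we have $\Omega=Z+B_{\sigma_0}+\tau B'_{1/\tau}$. Thus $\Omega$ has the same law $\nu*\gamma_{\sigma_0+\tau}$ under $P$, $Q$ and $P_0$.

By Bayes' formula, $\ell=\log(dQ/dP_0)$ is
$$
\ell=\log r(X)+\sum_{j=0}^n\big[F_j(Y_j,\theta_j,u_j)-F_j(Y_j,\theta_{j+1},u_{j+1})\big],
$$
where
$$F_j(y,\theta,u)=\log\mathbb E_P\big[e^{\theta\cdot\Delta-u|\Delta|^2/2}\mid Y_j=y\big].$$
For $u>0$ this function is smooth in $(y,\theta)$, and $F_j(y,0,0)=0$. The $j$th summand has gradient $\psi_j$ in $Y_j$ and gradient $c_j^+$ in $\theta_j$. For $j<n$, its gradient in $\theta_{j+1}$ is $-c_j^-$.

*Step 3: the log-Sobolev inequality given $\Omega$.* Under $Q$, the conditional mean of $b_j$ given the earlier variables is $\omega_jc_j^-$. A law with this mean has KL divergence at least $\omega_j|c_j^-|^2/2$ from $N(0,\omega_j\mathrm{Id})$. The chain rule therefore gives
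$$
\mathrm{KL}(Q\|P_0)\ge\frac12\sum_k\omega_k\|c_k^-\|^2. \tag{A.8}
$$

Now condition on $\Omega$ and use $(a_k,b_k)_{0\le k\le n}$ as coordinates. Then
$$
\theta_j=\sum_{k\ge j}b_k,\qquad Y_j=\Omega-\tau\sum_kb_k-\sum_{k<j}a_k,\qquad X=Y_{n+1}.
$$
The conditional density of $P_0$ is proportional to a Gaussian density times $e^{-V(X)}$. After the Gaussian coordinates are standardized, $X$ is an affine function of them whose linear part has squared operator norm $\sigma_0+\tau\le2\tau$. Thus (F1) applies with $\lambda=1-2K\tau$. Since the two laws of $\Omega$ agree, averaging over $\Omega$ gives
$$
(1-2K\tau)\,\mathrm{KL}(Q\|P_0)\le\frac12\sum_k(\sigma_k-\sigma_{k+1})\|\nabla_{a_k}\ell\|^2+\frac12\sum_k\omega_k\|\nabla_{b_k}\ell\|^2. \tag{A.9}
$$

Set $N_k=v(X)-\sum_{j=k}^n\psi_j$, so that $N_{n+1}=v(X)$, and set $\Psi=\sum_j\|\psi_j\|^2$. Orthogonality gives $\|N_k\|^2\le I+\Psi$. Differentiating $\ell$ at fixed $\Omega$, we find
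$$
\nabla_{a_k}\ell=N_{k+1},\qquad
\nabla_{b_k}\ell=\tau N_{k+1}+c_k^-+\sum_{j\le k}(\chi_j-\tau\psi_j).
$$
The terms of the last sum are orthogonal to each other and to $\tau N_{k+1}+c_k^-$. Put $\Gamma_k=\mathbb E[N_{k+1}\cdot c_k^-]$. Since $\sum_{k\ge j}\omega_k=u_j$, the right side of (A.9) is at most
$$
\tau(I+\Psi)+\sum_k\tau\omega_k\Gamma_k+\frac12\sum_k\omega_k\|c_k^-\|^2+\frac12\sum_ju_j\|\chi_j-\tau\psi_j\|^2.
$$
By (A.8), the terms $\|c_k^-\|^2$ cancel, up to an error $K\tau\sum_k\omega_k\|c_k^-\|^2\le K\|\Delta\|^2$. Using $u_j\le1/\tau$, we obtain
$$
-\sum_k\tau\omega_k\Gamma_k\le K\|\Delta\|^2+\tau I+2\tau\Psi+\sum_ju_j\|\chi_j\|^2. \tag{A.10}
$$

*Step 4: return to the original coupling.* The weights $\tau\omega_k$ sum to one, so
$$
-\Gamma_n\le-\sum_k\tau\omega_k\Gamma_k+\sum_{k=1}^n|\Gamma_k-\Gamma_{k-1}|. \tag{A.11}
$$
Because $\psi_k$ and $\chi_k$ are conditionally centered,
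$$\mathbb E[N_k\cdot c_k^+]=\Gamma_k-\mathbb E[\psi_k\cdot\chi_k].$$
By (A.6), the difference $c_k^+-c_{k-1}^-$ is orthogonal to functions of $Y_{k-1}$. Hence
$$
\mathbb E[N_k\cdot c_k^+]-\Gamma_{k-1}=\mathbb E\Big[\big(N_k-\mathbb E[v(X)\mid Y_{k-1}]\big)\cdot(c_k^+-c_{k-1}^-)\Big].
$$
The function $e$ is nondecreasing. Together with (A.7), these identities give
$$
|\Gamma_k-\Gamma_{k-1}|\le\Big(\|\psi_k\|+\sum_{j=k}^n\|\psi_j\|+\sqrt{e(2^{1-k}\tau)}\Big)\sqrt{D_k}.
$$
Insert this bound and (A.10) into (A.11). Use (A.7), and use $D_k\le D_j$ for $k\le j$. The resulting coefficient of $D_j/\tau$ is at most
$$8\cdot2^{-j}+4^{-j}+(2+2j)2^{-j/2}\le(2j+11)2^{-j/2}.$$
Thus $-\Gamma_n$ is bounded by the right side of (4.2), with both sums stopped at $n$.

Finally, $\Gamma_n=\mathbb E_P\big[v(X)\cdot\mathbb E_P[\Delta\mid Y_n]\big]$, so
$$\big|\Gamma_n-\mathbb E_P[v(X)\cdot\Delta]\big|\le\sqrt{e(2^{-n}\tau)}\,\|\Delta\|.$$
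Approximating $v$ in $L^2(r\nu)$ by Lipschitz functions shows that $e(\sigma)\to0$ as $\sigma\to0$. Therefore this error, and the two terms containing the modified $D_n$, vanish as $n\to\infty$. This proves (4.2). $\square$

**Proof of Lemma 4.3.** Put $U_t=(X_t,\Delta_t)\in\mathbb R^{2m}$, so that $\dot U_t=(\dot X_t,-\dot X_t)$. Let $Y_{t,s}=U_t+s^{-1/2}(\xi,\xi')$, and define
$$
\begin{gathered}
\varepsilon_j(t)=M_t(2^j/t)-M_t(2^{j+1}/t),\qquad\eta_j(t)=\operatorname{mmse}(\dot X_t\mid Y_{t,2^j/t}),\\
\zeta_t(s)=\mathbb E\big[(\Delta_t-\mathbb E[\Delta_t\mid Y_{t,s}])\cdot\dot X_t\big].
\end{gathered}
$$
Fix $t_0\in(0,T)$ and set $\mathcal E_j=\int_{t_0}^T\varepsilon_j(t)\,dt/t$.

*Step 1: differentiation in time.* We claim that
$$
\mathcal E_j\le R^2+\int_{t_0}^T\Big[3\sqrt{\varepsilon_j(t)\eta_j(t)}+2\int_{2^j/t}^{2^{j+1}/t}|\zeta_t(s)|\frac{ds}s\Big]dt. \tag{A.12}
$$
This holds for any $Z\in L^2$ and any absolutely continuous curve $(X_t)$ in $L^2$.

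First suppose that these variables are defined on a finite probability space. Then $M_t(s)$ depends smoothly on $s$ and on the values of $U_t$. The optimal estimator $y\mapsto\mathbb E[\Delta_t\mid Y_{t,s}=y]$ has Jacobian $s\operatorname{Cov}(\Delta_t,U_t\mid Y_{t,s}=y)$.

When we differentiate the mean-square error in $t$, the variation of the estimator as a function of $y$ contributes zero, by orthogonality. Therefore
$$
\partial_tM_t(s)=-2\zeta_t(s)-2s\,\mathbb E\operatorname{tr}\big[\operatorname{Cov}(\Delta_t,U_t)\operatorname{Cov}(\dot U_t,\Delta_t)\big],
$$
where the covariances are conditional on $Y_{t,s}$. We have $|\operatorname{Cov}(\dot U_t,\Delta_t)|\le\sqrt2\,|\operatorname{Cov}(\dot X_t,U_t)|$. Cauchy–Schwarz and (F3) now give
$$
\int_{2^j/t}^{2^{j+1}/t}|\partial_tM_t(s)|\frac{ds}s\le2\sqrt2\sqrt{\varepsilon_j\eta_j}+2\int_{2^j/t}^{2^{j+1}/t}|\zeta_t(s)|\frac{ds}s.
$$
The function $\overline M(t)=\int_{2^j/t}^{2^{j+1}/t}M_t(s)\,ds/s$ takes values in $[0,R^2]$, and
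$$\overline M'(t)=\frac{\varepsilon_j(t)}t+\int_{2^j/t}^{2^{j+1}/t}\partial_tM_t(s)\frac{ds}s.$$
Integration proves (A.12) in the finite case.

In general, replace $X_t$, $\dot X_t$ and $Z$ by their conditional expectations along increasing finite partitions that generate the path and $Z$. These converge in $L^2$, and their norms are no larger than the original norms.

For fixed $s$, the quantity $\operatorname{mmse}(F\mid U+s^{-1/2}\xi)$ is continuous in $(F,U)\in L^2\times L^2$. Indeed, its square root is 1-Lipschitz in $F$, so it suffices to treat a fixed bounded $F$. If $U^n\to U$ in $L^2$, the joint laws of $F$ and the observation have KL divergence at most $s\|U^n-U\|^2/2$. They therefore converge in total variation, which gives convergence of the error because the optimal estimators are uniformly bounded.

The same continuity holds for $\zeta_t(s)$ by polarization. Dominated convergence on $[t_0,T]$ proves (A.12) in general.

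*Step 2: summation over scales.* Fix $t$ and $s\in[2^j/t,2^{j+1}/t]$, and realize the observations by one process as in (F3). Since $M_t(s')\le m/s'\to0$, the residual $\Delta_t-\mathbb E[\Delta_t\mid Y_{t,s}]$ is the sum of the martingale increments over the intervals
$$[s,\infty)\cap[2^k/t,2^{k+1}/t],\qquad k\ge j.$$
The $k$th increment has squared norm at most $\varepsilon_k(t)$ and is orthogonal to functions of $Y_{t,2^k/t}$. Hence
$$|\zeta_t(s)|\le\sum_{k\ge j}\sqrt{\varepsilon_k(t)\eta_k(t)}.$$
Also $\eta_k(t)\le e_t(2^{-k}t)$. By (A.12), Cauchy–Schwarz and Lemma 4.1,
$$
\mathcal E_j\le R^2+5\sum_{k\ge j}\sqrt{\mathcal E_k\,A_T\min\{1,17\cdot2^{-k/2}\}}.
$$
Let $S_j=\sup_{k\ge j}\mathcal E_k$. This is finite because $\mathcal E_k\le R^2\log(T/t_0)$. Applying the last inequality to every index $k\ge j$ gives
$$S_j\le R^2+C(1+|j|)\sqrt{S_jA_T}.$$
Hence $S_j\le2R^2+C(1+|j|)^2A_T$. Letting $t_0\to0$ completes the proof. $\square$
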